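# An order barrier and a pressure-robust DPG method for Stokes optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adding a gradient to the desired state does not change the optimal control of a Stokes flow. We show that the DPG method of Führer and Fuica loses this property in an unusually strong way. For a nonzero constant desired state, with no additional force and with zero an admissible control, the optimal solution belongs to the discrete spaces. Nevertheless, on quasi-uniform meshes of any Lipschitz polygon or polyhedron, the adjoint error is at least of order $h|\log h|^{1/2}$ for polynomial degree $k=0$, and at least of order $h$ for every $k\ge1$. On convex polygons these orders are exact. On fine meshes, no local test inner product gives a best approximation estimate for control, state, and adjoint state. A semidefinite test product and two local reconstructions, however, make the discrete control and velocities invariant under gradients. With variational discretization of the control, they converge with order $k+1$ whenever the state and adjoint velocities belong to $H^{k+2}$.

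**Key words.** optimal control, discontinuous Petrov–Galerkin method, Stokes equations, pressure robustness, lower error bounds.

**AMS subject classifications.** 49M25, 65N15, 65N30, 76D07.

## 1. Introduction

An incompressible flow with no-slip boundary conditions is orthogonal to all gradients. The gradient part of a desired state $y_d$ therefore has no influence on the optimal control: it is absorbed by the adjoint pressure $q$. Classical mixed finite elements lose this property, although the resulting error is bounded by the best approximation error of $q$. Merdon and Wollner [23] restored the property with the divergence-free reconstructions of Linke [22]. For hybridizable methods we refer to [6].

Führer and Fuica [14] introduced a discontinuous Petrov–Galerkin (DPG) method for control-constrained problems and applied it to the Stokes equations. Its adjoint equation is discretized by the DPG\* method [9], which computes a Lagrange multiplier along with the adjoint state. For scalar elliptic equations, this multiplier can have the usual corner singularities even if the solution is smooth [9, 20]. The resulting limit on the order depends on the largest angle, and it does not affect the lowest-order method on convex domains [13, 14].

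We ask what the method of [14] does with a gradient in the desired state. We know of no earlier study of this question. The answer rests on the observation that the multiplier contains a velocity $e\in H_0^1(\Omega)^d$ with $\operatorname{div}e=-dq$. Such a field cannot be smooth at a corner where $q\neq0$, whatever the angle. This compatibility condition is classical [1, 21]. We prove the following results.

- *An order barrier* (Theorems 4.7 and 5.1). Let $y_d$ and the adjoint stress be in $H^1$. Let $q$ be continuous and nonzero at a corner or, if $d=3$, somewhere on an edge. On quasi-uniform meshes, the adjoint error is at least of order $h|\log h|^{1/2}$ for $k=0$ and of order $h$ for all $k\ge1$. These orders are exact on convex polygons if $q$ is Hölder continuous.
- *Spurious controls* (Theorems 5.3 and 5.4). A nonzero constant desired state produces a control of size at least $h^2$ in place of zero, if the control is discretized variationally, $k\ge1$, and the quasi-uniform meshes are Scott–Vogelius stable. On an L-shaped domain, a smooth gradient produces a control of size at least $h^{2\kappa}$, $2\kappa\approx1.09$, for every $k$ and all fine quasi-uniform meshes.
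- *An obstruction* (Theorem 4.8). On fine meshes, no local test inner product reproduces all continuous piecewise affine adjoint pressures.
- *A remedy* (Theorems 4.2 and 4.3). A scheme with a semidefinite test product is exactly pressure-robust on every Lipschitz polygon or polyhedron, and its error bound does not involve the multiplier.

In particular, the $\mathcal O(h)$ estimate stated in [14, section 5.2.2] fails for $k=0$. The abstract theory and the Poisson example of [14] are not affected.

Our remedy combines three known devices: reconstructions [22, 23], scaled test norms [7, 9, 15], and local conservation [11]. The splitting of the multiplier into an explicit part and an auxiliary solution follows the scalar analyses in [9, 13].

Section 2 collects approximation results. Section 3 states the control problem and identifies the multiplier. Section 4 introduces both schemes and proves upper and lower error bounds. Section 5 treats convex polygons and gradient desired states.

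## 2. Preliminaries

### 2.1. Notation for spaces

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz polytope. Its *facets* are the closed maximal flat pieces of $\partial\Omega$. Let $\Sigma$ be the set of points that lie on two nonparallel facets, and put $\rho:=\operatorname{dist}(\cdot,\Sigma)$.

Let $\mathscr T$ be a conforming shape-regular simplicial mesh with diameters $h_T$, mesh-size function $h_{\mathscr T}$, and $h:=\max h_T$. The $(d-1)$-faces of its elements are called *sides*. Since $\Omega$ is Lipschitz, the elements containing a given point are connected through sides containing that point.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the product and norm of $L^2(\Omega)$, and indicate subsets by a subscript. Derivatives act elementwise, and $\operatorname{div}$ acts on matrices row by row. The symmetric gradient is $\epsilon$, and $\operatorname{dev}\tau:=\tau-d^{-1}(\operatorname{Tr}\tau)I$. The subscript "sym" marks spaces of symmetric matrices.

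The broken spaces are $H^1(\mathscr T)$ and $H(\operatorname{div},\mathscr T)$. For $z\in H_0^1(\Omega)^d$ and $\xi\in H(\operatorname{div},\Omega)^d$, traces act on broken functions by
$$
\langle\operatorname{tr}z,\tau\mathbf n\rangle:=(z,\operatorname{div}\tau)+(\nabla z,\tau),\qquad
\langle\operatorname{tr}\xi,v\rangle:=(\xi,\nabla v)+(\operatorname{div}\xi,v).
$$
They form the spaces $H_0^{1/2}(\partial\mathscr T)^d$ and $H^{-1/2}(\partial\mathscr T)^d$, with minimal extension norms. The norm $\|\cdot\|_{-1/2}$ of the second space equals the dual norm over $H^1(\mathscr T)^d$ [5].

Constants in $\lesssim$ and $\simeq$ depend on $\Omega$, shape regularity, the polynomial degrees, and the regularization parameter $\alpha$. In Theorem 4.7 and section 5 they may also depend on the data and on the constants in the mesh assumptions made there.

### 2.2. Approximation spaces

Fix $k\in\mathbb N_0$. Let $\mathcal P^k$ be the space of piecewise polynomials of degree at most $k$, with values given by the context. Let $\pi_k$ be the $L^2$-projection onto it, and put $\pi^\perp:=1-\pi_k$. We set $\mathcal P^{k+1}_{\rm grad}:=\mathcal P^{k+1}\cap H_0^1(\Omega)^d$. The traces of $\mathcal P^{k+1}_{\rm grad}$ form $\mathcal P^{k+1}_{c,0}(\partial\mathscr T)$. The traces of matrix fields with rows in the Raviart–Thomas space $\mathbf{RT}^k$ form $\mathcal P^k(\partial\mathscr T)$.

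For fixed $\phi\in H^1(\Omega)$, polynomial approximation and density give
$$
\|\pi^\perp\phi\|+h\|\nabla\pi^\perp\phi\|=\begin{cases}\mathcal O(h),&k=0,\\ o(h),&k\ge1.\end{cases}\tag{2.1}
$$
We measure approximation errors by
$$
A(z,\xi):=\|\pi^\perp z\|+\|\pi^\perp\epsilon(z)\|+\|\pi^\perp\xi\|+\|h_{\mathscr T}\pi^\perp\operatorname{div}\xi\|.
$$

**Lemma 2.1** (approximation). *Let $z\in H_0^1(\Omega)^d$, $\xi\in H(\operatorname{div},\Omega)^d$, and $a_T:=\|\pi^\perp\xi\|_T+h_T\|\pi^\perp\operatorname{div}\xi\|_T$.*

(i) *There is $z_I\in\mathcal P^{k+1}$ with*
$$
h_T^{-1}\|z-z_I\|_T+\|\nabla(z-z_I)\|_T\lesssim\|\pi^\perp\epsilon(z)\|_T.
$$
*Moreover, $h_T\|\nabla\pi^\perp z\|_T\lesssim\|\pi^\perp z\|_T+h_T\|\pi^\perp\epsilon(z)\|_T$.*

(ii) *We have $h_T\|\operatorname{div}\pi^\perp\xi\|_T\lesssim a_T$. On a side $\gamma$ shared by $T$ and $T'$, the jump satisfies $h_T^{1/2}\|[\![\pi_k\xi]\!]\mathbf n\|_\gamma\lesssim a_T+a_{T'}$.*

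(iii) *There are $z_h\in\mathcal P^{k+1}_{\rm grad}$ and $\hat\xi_h\in\mathcal P^k(\partial\mathscr T)$ with*
$$
\|z-z_h\|_{H^1(\Omega)}\lesssim\|\pi^\perp\epsilon(z)\|,\qquad\|\operatorname{tr}\xi-\hat\xi_h\|_{-1/2}^2\lesssim\sum_Ta_T^2.
$$

*Proof.* (i) On the reference simplex, Korn's inequality gives $\|z\|_{H^1}\lesssim\|\pi^\perp\epsilon(z)\|+\|\pi_k\epsilon(z)\|+\|z\|$, and the last two terms are compact. Second derivatives of $z$ are combinations of first derivatives of $\epsilon(z)$, so the kernel of $\pi^\perp\epsilon$ is $\mathcal P^{k+1}$. The Peetre–Tartar lemma yields the first estimate there. It transfers to $T$ through $z\mapsto M^\top z(M\cdot+x_0)$, which turns $\epsilon(z)$ into $M^\top\epsilon(z)M$. For the second estimate, write $\pi^\perp z=\pi^\perp(z-z_I)+\pi^\perp z_I$ and apply an inverse inequality to the last term.

(ii) This is the usual bubble function argument. Test $\operatorname{div}\pi^\perp\xi$ with the element bubble times $\pi_k\operatorname{div}\xi-\operatorname{div}\pi_k\xi$, and then with the side bubble times the jump. In both cases integrate by parts.

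(iii) The best $H^1$-error in $\mathcal P^{k+1}_{\rm grad}$ is equivalent to the elementwise best error [25], so (i) gives $z_h$. By [12], there is a conforming Raviart–Thomas field $\xi_h$ with $\operatorname{div}\xi_h=\pi_k\operatorname{div}\xi$ and $\|\xi-\xi_h\|^2\lesssim\sum_Ta_T^2$. The claim follows from
$$
\langle\operatorname{tr}(\xi-\xi_h),v\rangle=(\xi-\xi_h,\nabla v)+(\pi^\perp\operatorname{div}\xi,v-\pi_0v).\qquad\square
$$

## 3. The optimal control problem

### 3.1. Problem formulation

We use the setting of [14, section 5.2]. The spaces
$$
\begin{aligned}
Y&:=L^2(\Omega)^d\times L^2_{\rm sym}(\Omega)\times H_0^{1/2}(\partial\mathscr T)^d\times H^{-1/2}(\partial\mathscr T)^d\times\mathbb R,\\
V&:=H^1(\mathscr T)^d\times H_{\rm sym}(\operatorname{div},\mathscr T)\times\mathbb R
\end{aligned}
$$
carry their natural norms. For $\mathsf w=(w,\sigma,\hat w,\hat\sigma,\delta)$ and $\mathsf v=(v,\tau,\beta)$, let
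$$
b(\mathsf w,\mathsf v):=(\operatorname{dev}\sigma+\delta I,\tau)+(w,\operatorname{div}\tau)-\langle\hat w,\tau\mathbf n\rangle+(\sigma,\nabla v+\beta I)-\langle\hat\sigma,v\rangle.
$$
This form induces an isomorphism $Y\to V'$ with mesh-independent bounds [4, Theorem 3.7]. We define $S\varphi\in Y$ by $b(S\varphi,\mathsf v)=(\varphi,v)$.

For $z\in H_0^1(\Omega)^d$ and $\xi\in H_{\rm sym}(\operatorname{div},\Omega)$, put $[z,\xi]:=(z,\xi,\operatorname{tr}z,\operatorname{tr}\xi,0)$. The definitions and Lemma 2.1 give
$$
\begin{gathered}
b([z,\xi],\mathsf v)=(\operatorname{dev}\xi-\epsilon(z),\tau)-(\operatorname{div}\xi,v)+(\operatorname{Tr}\xi,\beta),\\
\operatorname{dist}_Y([z,\xi],Y_h)\lesssim A(z,\xi),
\end{gathered}\tag{3.1}
$$
where $Y_h$ is the trial space of section 4.

Let $f,y_d\in L^2(\Omega)^d$ and $\alpha>0$. For real bounds $\mathtt a_i<\mathtt b_i$, let $U_{ad}:=\{u\in L^2(\Omega)^d:\mathtt a_i\le u_i\le\mathtt b_i\}$. The control problem is
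$$
\min_{u\in U_{ad}}\ \tfrac12\|y-y_d\|^2+\tfrac\alpha2\|u\|^2\quad\text{subject to}\quad[y,\sigma]=S(f+u).
$$
It has a unique solution $\bar u$, with state $\bar{\mathsf y}=[\bar y,\bar\sigma]$ [14, Theorem 3.1].

### 3.2. Optimality conditions

Put $g:=\bar y-y_d$. The adjoint state is defined by $b(\mathsf w,\bar{\mathsf p})=(g,w)$ for all $\mathsf w\in Y$. It is $\bar{\mathsf p}=(p,\mathbf p,0)$, where
$$
p\in H_0^1(\Omega)^d,\quad\mathbf p=qI-\epsilon(p),\quad\operatorname{div}\mathbf p=g,\quad\operatorname{div}p=0,\quad(q,1)=0.
$$
The control is $\bar u=\Pi_{[\mathtt a,\mathtt b]}(-p/\alpha)$, where $\Pi_{[\mathtt a,\mathtt b]}$ denotes componentwise truncation.

For $t\in[0,1]$ we introduce the test products
$$
\begin{aligned}
(\mathsf v,\mathsf v')_t:={}&(\nabla v,\nabla v')+(\operatorname{dev}\tau,\operatorname{dev}\tau')+(\operatorname{div}\tau,\operatorname{div}\tau')+\beta\beta'\\
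&+t\big[(v,v')+d^{-1}(\operatorname{Tr}\tau,\operatorname{Tr}\tau')\big].
\end{aligned}
$$
The natural inner product of $V$ corresponds to $t=1$. The *multiplier* $\bar\lambda\in Y$ is defined by $b(\bar\lambda,\cdot)=(\bar{\mathsf p},\cdot)_t$.

**Lemma 3.1** (representation of the multiplier). *We have $\bar\lambda=\lambda_0+t[e,\mu]$. Here,*
$$
\lambda_0:=\big(g+3p,\ 2\epsilon(p),\ 3\operatorname{tr}p,\ \operatorname{tr}(\nabla p^\top),\ 0\big),
$$
*and $(e,\mu)\in H_0^1(\Omega)^d\times H_{\rm sym}(\operatorname{div},\Omega)$ solves*
$$
\operatorname{dev}\mu-\epsilon(e)=qI,\qquad-\operatorname{div}\mu=p,\qquad(\operatorname{Tr}\mu,1)=0.\tag{3.2}
$$
*In particular, $\operatorname{div}e=-dq$ and $\|e\|_{H^1(\Omega)}+\|\mu\|\lesssim\|p\|+\|q\|$.*

*Proof.* System (3.2) is a Stokes problem with prescribed divergence $-dq$. It is well posed because $(q,1)=0$. By (3.1), $b([e,\mu],\mathsf v)=(p,v)+(q,\operatorname{Tr}\tau)$, which is the coefficient of $t$ in $(\bar{\mathsf p},\mathsf v)_t$. Since $\operatorname{div}(\nabla p^\top)=\nabla\operatorname{div}p=0$, we also have
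$$
b(\lambda_0,\mathsf v)=-(\epsilon(p),\tau)+(g,\operatorname{div}\tau)+(2\epsilon(p)-\nabla p^\top,\nabla v)=(\bar{\mathsf p},\mathsf v)_0.\qquad\square
$$

**Remark 3.2** (the pressure term). The representation in [14, section 5.2.2] uses a divergence-free auxiliary velocity and thus omits the term $qI$ in (3.2). The experiment in [14, section 6.3] has $q=0$, so it cannot detect this term.

## 4. Discrete approximation

Given $m\ge k$, $k_1\ge k+d+1$, and $k_2\ge m+2$, let
$$
Y_h:=\mathcal P^k\times\mathcal P^k_{\rm sym}\times\mathcal P^{m+1}_{c,0}(\partial\mathscr T)\times\mathcal P^k(\partial\mathscr T)\times\mathbb R,\qquad V_h:=\mathcal P^{k_1}\times\mathcal P^{k_2}_{\rm sym}\times\mathbb R.
$$
By [16, Lemmas 3.2 and 4.1], there is a uniformly bounded Fortin operator $\Pi:V\to V_h$ with $b(\mathsf w_h,\mathsf v-\Pi\mathsf v)=0$ for all $\mathsf w_h\in Y_h$. It acts elementwise on $v$ and $\tau$, and preserves their moments against $\mathcal P^k$.

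### 4.1. Discrete optimal control problem

A scheme is specified by $m$, $t$, an operator $C_h$ for the load, and an observation operator $O_h\mathsf w=O_h(w,\hat w)$. We consider two schemes.

- The **standard scheme** is the method of [14]. It has $m=k$, $t=1$, $C_hv=v$, and $O_h\mathsf w=\pi_kw$.
- The **reconstructed scheme** has $m=\max\{k,d-1\}$ and any $t\in[0,1]$. Here $C_h$ is the elementwise $\mathbf{RT}^k$ interpolation. The field $O_h\mathsf w\in\mathbf{RT}^{k+1}\cap H_0(\operatorname{div},\Omega)$ has the element moments of $w$ up to degree $k$, and the side moments of $\hat w\cdot\mathbf n$ up to degree $k+1$.

Set $\pi_{-1}:=0$. For both schemes and $z\in H_0^1(\Omega)^d$, the definitions and scaling give
$$
\begin{gathered}
\pi_{k-1}C_hv=\pi_{k-1}v,\qquad\|v-C_hv\|_T\lesssim h_T\|\nabla\pi^\perp v\|_T,\qquad\pi_kO_h\mathsf w=\pi_kw,\\
\|O_h(w,0)\|_T\lesssim\|\pi_kw\|_T,\qquad\|z-O_h(z,\operatorname{tr}z)\|_T\lesssim h_T\|\nabla\pi^\perp z\|_T.
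\end{gathered}\tag{4.1}
$$
In particular, $C_h$ and $O_h$ are uniformly bounded from $H^1(\mathscr T)^d$ and $Y$, respectively, into $L^2(\Omega)^d$.

Both discrete equations have the following form: find $(\mathsf v_h,\mathsf w_h)\in V_h\times Y_h$ with
$$
(\mathsf v_h,\cdot)_t+b(\mathsf w_h,\cdot)=F_1\ \text{ on }V_h,\qquad b(\cdot,\mathsf v_h)=F_2\ \text{ on }Y_h.\tag{4.2}
$$

**Lemma 4.1** (stability). *For both schemes, (4.2) has a unique solution, and $\|\mathsf v_h\|_V+\|\mathsf w_h\|_Y\lesssim\|F_1\|_{V_h'}+\|F_2\|_{Y_h'}$ uniformly in $t$.*

*Proof.* The Fortin operator gives the discrete inf-sup condition. By Brezzi's theorem, it remains to prove coercivity on
$$
N_h:=\{\mathsf v\in V_h:b(\cdot,\mathsf v)=0\text{ on }Y_h\}.
$$
Only the reconstructed scheme needs an argument. Let $\mathsf v\in N_h$. The jumps and boundary values of $v$ have zero mean on each side, so $\|v\|\lesssim\|\nabla v\|$ [3]. Testing with $\delta$ gives $(\operatorname{Tr}\tau,1)=0$.

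The space $\mathcal P^d_{\rm grad}$ is stable for piecewise constant pressures [2]. Hence there is $z_1\in\mathcal P^d_{\rm grad}$ with $\pi_0\operatorname{div}z_1=\pi_0\operatorname{Tr}\tau$ and $\|z_1\|_{H^1}\lesssim\|\operatorname{Tr}\tau\|$. Adding solutions of the divergence equation in $H_0^1(T)^d$, we obtain $z$ with
$$
\operatorname{div}z=\operatorname{Tr}\tau,\qquad\|z\|_{H^1}\lesssim\|\operatorname{Tr}\tau\|,\qquad\operatorname{tr}z=\operatorname{tr}z_1.
$$
Since $m+1\ge d$, this trace is discrete. Therefore
$$
0=\langle\operatorname{tr}z,\tau\mathbf n\rangle=d^{-1}\|\operatorname{Tr}\tau\|^2+(\nabla z,\operatorname{dev}\tau)+(z,\operatorname{div}\tau),
$$
and $\|\mathsf v\|_V^2\lesssim(\mathsf v,\mathsf v)_0$ follows. $\square$

For $\varphi\in L^2(\Omega)^d$, let $S_h\varphi$ be the component $\mathsf w_h$ obtained with $F_1(\mathsf v)=(\varphi,C_hv)$ and $F_2=0$. Let $P_h\varphi$ be the component $\mathsf v_h$ obtained with $F_1=0$ and $F_2(\mathsf w)=(\varphi,O_h\mathsf w)$. The operator $K_h:=O_hS_h$ is uniformly bounded on $L^2(\Omega)^d$. By the symmetry of (4.2), $K_h^*\varphi$ is $C_h$ applied to the first component of $P_h\varphi$.

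We take $U_{ad,h}:=U_{ad}\cap\mathcal P^k$, or $U_{ad,h}:=U_{ad}$ for the variational discretization [19]. The discrete control $\bar u_h$ is the unique minimizer of
$$
\tfrac12\|K_h(f+u_h)-y_d\|^2+\tfrac\alpha2\|u_h\|^2
$$
over $U_{ad,h}$. The discrete state and adjoint state are
$$
\bar{\mathsf y}_h=(y_h,\sigma_h,\dots):=S_h(f+\bar u_h),\qquad\bar{\mathsf p}_h=(p_h,\mathbf p_h,\gamma_h):=P_h(O_h\bar{\mathsf y}_h-y_d).
$$
Optimality is equivalent to
$$
(C_hp_h+\alpha\bar u_h,u_h-\bar u_h)\ge0\qquad\forall u_h\in U_{ad,h}.\tag{4.3}
$$

### 4.2. A priori error estimates

The total error is
$$
\mathcal E:=\|\bar u-\bar u_h\|+\|\bar{\mathsf y}-\bar{\mathsf y}_h\|_Y+\|\bar{\mathsf p}-\bar{\mathsf p}_h\|_V.
$$
We write $\mathcal E_0$ for the same quantity with $\operatorname{div}(\mathbf p-\mathbf p_h)$ omitted from the last norm.

Let $u^\circ$ be the $L^2$-projection of $-p/\alpha$ onto $U_{ad,h}$, and put $A_u:=\|\bar u-u^\circ\|$. For the variational discretization, $A_u=0$. In both cases $A_u\le2\alpha^{-1}\|p-\pi_0p\|$, because the projections onto $U_{ad}$ and $U_{ad,h}$ are nonexpansive and agree on $\mathcal P^0$.

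**Theorem 4.2** (error estimates). *For both schemes, uniformly in $t$,*
$$
\mathcal E_0\lesssim A_u+A(\bar y,\bar\sigma)+A(p,\mathbf p)+tA(e,\mu).
$$
*The same bound holds for $\mathcal E$ after adding $\|\pi^\perp g\|$ on the right.*

*Proof.* We treat the state, the adjoint state, and the control in turn.

*Step 1.* (state). Let $\varphi:=f+\bar u=-\operatorname{div}\bar\sigma$. Since $v-C_hv$ is orthogonal to $\operatorname{div}\pi_k\bar\sigma$, (4.1) and Lemma 2.1(ii) give
$$
|(\varphi,v-C_hv)|\lesssim\|h_{\mathscr T}\operatorname{div}\pi^\perp\bar\sigma\|\,\|\nabla v\|\lesssim A(\bar y,\bar\sigma)\|\nabla v\|.
$$
We subtract a best approximation of $\bar{\mathsf y}$ in (4.2). Lemma 4.1 and (3.1) then yield $\|\bar{\mathsf y}-S_h\varphi\|_Y\lesssim A(\bar y,\bar\sigma)$.

*Step 2.* (adjoint state). Write $A:=A(p,\mathbf p)$. Define $r\in\mathcal P^k$ by $(r,w)=(g,O_h(w,0))$ for all $w\in L^2(\Omega)^d$. Then $(r-\pi_kg,w)=(\pi^\perp g,O_h(w,0))$, so $\|r-g\|_T\lesssim\|\pi^\perp g\|_T$.

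On each element, integrate the $i$th component of $r-\operatorname{div}\pi_k\mathbf p$ with respect to $x_i$. This gives a diagonal $\xi\in\mathcal P^{k+1}_{\rm sym}$ with $\operatorname{div}\xi=r-\operatorname{div}\pi_k\mathbf p$ and $\|\xi\|_T\lesssim h_T\|\operatorname{div}\xi\|_T$. Put $\tau_I:=\pi_k\mathbf p+\xi$ and $\mathsf p_I:=(p_I,\tau_I,0)\in V_h$. By Lemma 2.1,
$$
\operatorname{div}\tau_I=r,\qquad\|p-p_I\|_{H^1(\mathscr T)}+\|\mathbf p-\tau_I\|\lesssim A.
$$

Let $\lambda':=\bar\lambda+(r-g,0,0,0,0)$. Lemmas 2.1 and 3.1 show that
$$
|(\mathsf p_I,\mathsf v)_t-b(\lambda',\mathsf v)|\lesssim A\|\mathsf v\|_V,\qquad\operatorname{dist}_Y(\lambda',Y_h)\lesssim A+tA(e,\mu).
$$

For the second equation of (4.2), take $\mathsf w\in Y$. Let $z$ be the minimal extension of $\hat w$, and put $\mathsf w':=(z,\sigma,\hat w,\hat\sigma,\delta)$. By the definition of $r$, the functional $b(\cdot,\mathsf p_I)-(g,O_h\cdot)$ vanishes on $\mathsf w-\mathsf w'$. Consequently,
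$$
b(\mathsf w,\mathsf p_I)-(g,O_h\mathsf w)=b(\mathsf w',\mathsf p_I-\bar{\mathsf p})+(\pi^\perp g,z-O_h\mathsf w').
$$
The terms with $\operatorname{div}\tau$ cancel in $b(\mathsf w',\mathsf v)$, so the right-hand side is bounded by a multiple of $A\|\mathsf w\|_Y$. Lemma 4.1 now gives
$$
\|\mathsf p_I-P_hg\|_V\lesssim A(p,\mathbf p)+tA(e,\mu).\tag{4.4}
$$

*Step 3.* (control). Add (4.3) with $u_h=u^\circ$ to the inequality $(p+\alpha u^\circ,\bar u_h-u^\circ)\ge0$, and discard $\|K_h(u^\circ-\bar u_h)\|^2$. We obtain
$$
\begin{aligned}
\alpha\|u^\circ-\bar u_h\|&\le\|K_h^*(K_h(f+u^\circ)-y_d)-p\|\\
&\lesssim A_u+\|K_h\varphi-\bar y\|+\|K_h^*g-p\|.
\end{aligned}
$$
Steps 1 and 2, (4.1), and Lemma 2.1(i) bound the last two terms as required. The remaining estimates follow from
$$
\bar{\mathsf y}_h=S_h\varphi+S_h(\bar u_h-\bar u),\qquad\bar{\mathsf p}_h=P_hg+P_h(O_h\bar{\mathsf y}_h-\bar y),
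$$
together with $\|\operatorname{div}(\mathbf p-\tau_I)\|\lesssim\|\pi^\perp g\|$. $\square$

For $t=0$ the multiplier has disappeared from the bound. The pressures can be removed as well.

**Theorem 4.3** (pressure robustness). *Consider the reconstructed scheme with $t=0$. The observed velocity $O_h\bar{\mathsf y}_h$ is divergence-free. Adding gradients of $H^1(\Omega)$ functions to $f$ and $y_d$ changes none of $\bar u_h$, $y_h$, $\operatorname{dev}\sigma_h$, and $p_h$. Moreover,*
$$
\begin{aligned}
&\|\bar u-\bar u_h\|+\|\bar y-y_h\|+\|\epsilon(\bar y)-\operatorname{dev}\sigma_h\|+\|p-p_h\|_{H^1(\mathscr T)}\\
&\qquad\lesssim A_u+\inf_{\psi\in H^1(\Omega)}A(\bar y,\bar\sigma+\psi I)+\inf_{\phi\in H^1(\Omega)}A(p,\mathbf p+\phi I).
\end{aligned}
$$
*If $\bar y,p\in H^{k+2}(\Omega)^d$, the right-hand side is bounded by a multiple of*
$$
A_u+h^{k+1}\big(\|\bar y\|_{H^{k+2}(\Omega)}+\|p\|_{H^{k+2}(\Omega)}\big).
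$$

*Proof.* Let $\psi,\phi\in H^1(\Omega)$ have zero mean. Let $\hat\psi$ be the sidewise $L^2$-projection of $\psi$ onto polynomials of degree $k$, and put $\mathsf w_\psi:=(0,-(\pi_k\psi)I,0,-\hat\psi\mathbf n,0)\in Y_h$. Integration by parts and the commuting property of $C_h$ give
$$
(\nabla\psi,C_hv)=-(\pi_k\psi,\operatorname{div}v)+\langle\hat\psi\mathbf n,v\rangle=b(\mathsf w_\psi,\mathsf v).
$$
Hence $S_h\nabla\psi=\mathsf w_\psi$ and $K_h\nabla\psi=0$.

For a scalar function $r$, write $\mathsf v_r:=(0,rI,0)$. With $r:=\pi_{k+1}\phi$, the definition of $O_h$ gives
$$
b(\mathsf w,\mathsf v_r)=(w,\nabla r)-\langle\hat w,r\mathbf n\rangle=-(\operatorname{div}O_h\mathsf w,r)=(O_h\mathsf w,\nabla\phi).
$$
Also, $(\mathsf v_r,\cdot)_0=b((\nabla r,0,0,0,0),\cdot)$ with $\nabla r\in\mathcal P^k$. Hence $P_h\nabla\phi=\mathsf v_r$ and $K_h^*\nabla\phi=0$. Together with (4.3), these identities prove the first two assertions.

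Now replace $(f,y_d)$ by $(f-\nabla\psi,y_d-\nabla\phi)$. This adds $\psi I$ to $\bar\sigma$ and $\phi I$ to $\mathbf p$, and it leaves $\bar u$, $\bar y$, and $p$ unchanged. Theorem 4.2 for the new data gives the estimate. If $\bar y,p\in H^{k+2}(\Omega)^d$, the momentum equations show that $\operatorname{Tr}\bar\sigma$ and $q$ belong to $H^1(\Omega)$. We may then choose $\psi=-d^{-1}\operatorname{Tr}\bar\sigma$ and $\phi=-q$. $\square$

**Remark 4.4** (choice of $t$). For $t=0$, the kernel of the test product enforces conservation of mass and momentum on each element, as in [11]. For $t>0$, the block diagonal Gram matrix is invertible, as usual in DPG methods. Any $0<t\le h^{k+1}$ makes the multiplier term in Theorem 4.2 of order $h^{k+1}$, since $A(e,\mu)\lesssim\|p\|+\|q\|$.

### 4.3. Lower error bounds

In this subsection we consider the standard scheme. Define $\Theta_h:Y_h\to V_h$ by $(\Theta_h\mathsf w,\cdot)_1=b(\mathsf w,\cdot)$ on $V_h$. The range of $P_h$ lies in $\Theta_h(Y_h)$, so
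$$
\mathcal D:=\operatorname{dist}_V(\bar{\mathsf p},\Theta_h(Y_h))\le\|\bar{\mathsf p}-\bar{\mathsf p}_h\|_V\le\mathcal E.
$$
We first show that a small adjoint error forces $\mu$ to be well approximated.

**Lemma 4.5** (necessity of the multiplier). *We have $\|\pi^\perp\mu\|\lesssim\mathcal D+A(p,\mathbf p)+\|\pi^\perp g\|$.*

*Proof.* We adapt the reliability argument of [4]. For $\lambda_h,\mathsf w_h\in Y_h$ and $\mathsf v\in V$, Lemma 3.1 and the properties of $\Pi$ give
$$
\begin{aligned}
b(\bar\lambda-\lambda_h,\mathsf v)={}&(\bar{\mathsf p}-\Theta_h\lambda_h,\Pi\mathsf v)_1+b(\lambda_0-\mathsf w_h,\mathsf v-\Pi\mathsf v)\\
&+(\pi^\perp p,v-\Pi v)+((\pi^\perp q)I,\tau-\Pi\tau).
\end{aligned}
$$
Choose $\lambda_h$ to attain $\mathcal D$, and let $\mathsf w_h$ be a best approximation of $\lambda_0$. The continuous inf-sup condition bounds $\|\bar\lambda-\lambda_h\|_Y$ by the asserted right-hand side. The second component of $\bar\lambda$ is $2\epsilon(p)+\mu$, and the claim follows. $\square$

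Next we show that a good polynomial approximation of $e$ has an almost continuous gradient. Suppose that $q\in H^1(\Omega)$, and put
$$
\theta_T:=\|\pi^\perp\mu\|_T+h_T\|\nabla\pi^\perp q\|_T+h_T\|\pi^\perp p\|_T,\qquad\theta^2:=\sum_T\theta_T^2.
$$

**Lemma 4.6** (rigidity at corners). *Let $G:=\nabla e_I$, with $e_I$ from Lemma 2.1(i), and let $T\in\mathscr T$.*

(a) *$\|\operatorname{Tr}G+d\pi_kq\|_{L^\infty(T)}\lesssim h_T^{-d/2}\theta_T$.*

(b) *$\|G\mathbf s\|_{L^\infty(\gamma)}\lesssim h_T^{-d/2}\theta_T$ if $\gamma$ is a boundary side of $T$ and $\mathbf s$ is a unit tangent to $\gamma$.*

(c) *$\|[\![G]\!]\|_{L^\infty(\gamma)}\lesssim h_T^{-d/2}(\theta_T+\theta_{T'})$ if $\gamma$ is shared by $T$ and $T'$.*

*Consequently, every $x\in\overline T\cap\Sigma$ satisfies*
$$
h_T^{d/2}\,\big|(\pi_kq)|_T(x)\big|\lesssim\sum_{T':\,x\in\overline{T'}}\theta_{T'}.\tag{4.5}
$$

*Proof.* By (3.2), $\|\pi^\perp\epsilon(e)\|_T\lesssim\theta_T$. The polynomial
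$$
R:=\operatorname{dev}\pi_k\mu-\epsilon(e_I)-(\pi_kq)I
$$
therefore satisfies $\|R\|_{L^\infty(T)}\lesssim h_T^{-d/2}\theta_T$. Taking its trace gives (a). The trace inequality gives $\|e-e_I\|_{\partial T}\lesssim h_T^{1/2}\theta_T$. Since $e\in H_0^1(\Omega)^d$, an inverse inequality on $\gamma$ proves (b).

For (c), call a quantity *small* if its $L^\infty(\gamma)$-norm is $\lesssim h_T^{-d/2}(\theta_T+\theta_{T'})$. The argument for (b) shows that $[\![G]\!]\mathbf s$ is small for every unit tangent $\mathbf s$. Thus $[\![G]\!]=a\otimes\mathbf n$ up to a small term, where $a:=[\![G]\!]\mathbf n$.

The jump $[\![\pi_kq]\!]=-[\![\pi^\perp q]\!]$ is small by the trace inequality. By (a), $a\cdot\mathbf n$ is then small. By Lemma 2.1(ii) and $\operatorname{div}\mu=-p$, the jump $[\![\pi_k\mu]\!]\mathbf n$ is small. Up to a small term,
$$
\mathbf s^\top[\![R]\!]\mathbf n=\mathbf s^\top[\![\pi_k\mu]\!]\mathbf n-\tfrac12a\cdot\mathbf s.
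$$
Hence $a\cdot\mathbf s$ is small too, which proves (c).

Finally, let $x\in\overline T\cap\Sigma$. By (c), the values of $G$ at $x$ from different elements differ by at most a multiple of $h_T^{-d/2}\sum_{T'}\theta_{T'}$. Two nonparallel boundary sides contain $x$, and their tangents span $\mathbb R^d$. By (b), $G|_T(x)$ itself obeys this bound. Now (a) gives (4.5). $\square$

**Theorem 4.7** (order barrier). *Consider the standard scheme on quasi-uniform meshes. Assume that $\mathbf p$ and $y_d$ have components in $H^1(\Omega)$. If $k=0$, then*
$$
h\,\|q/(\rho+h)\|\lesssim\mathcal D+h.\tag{4.6}
$$
*If $q$ is also continuous on $\overline\Omega$ and does not vanish identically on $\Sigma$, then, for all sufficiently small $h$,*
$$
\|\bar{\mathsf p}-\bar{\mathsf p}_h\|_V\ge\mathcal D\gtrsim\begin{cases}h|\log h|^{1/2},&k=0,\\ h,&k\ge1.\end{cases}
$$

*Proof.* Lemma 4.5 and (2.1) give $\theta\lesssim\mathcal D+h$ for $k=0$, and $\theta\lesssim\mathcal D+o(h)$ for $k\ge1$.

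*Step 1.* (proof of (4.6)). Here $G$ is piecewise constant. Fix a facet $\Gamma$ and a unit tangent $\mathbf s$ to it. Let $\widetilde G$ be the continuous piecewise affine vector field that vanishes at the vertices on $\Gamma$ and equals the mean of the adjacent values of $G\mathbf s$ at all other vertices. Lemma 4.6(b),(c) give
$$
\|\widetilde G-G\mathbf s\|+h\|\nabla\widetilde G\|\lesssim\theta.
$$
On a Lipschitz domain, $H^1$ functions that vanish on a facet satisfy Hardy's inequality [10]. That is, $\|\widetilde G/\operatorname{dist}(\cdot,\Gamma)\|\lesssim\|\nabla\widetilde G\|$. Therefore
$$
h\,\big\|G\mathbf s/(\operatorname{dist}(\cdot,\Gamma)+h)\big\|\lesssim\theta.
$$
Every $x\in\Omega$ has distance at most $\rho(x)$ from two nonparallel facets. Summing over all facets and over bases of their tangent spaces, we obtain $h\|G/(\rho+h)\|\lesssim\theta$. Since $\|\operatorname{Tr}G+dq\|\lesssim\theta$, estimate (4.6) follows.

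*Step 2.* (the two orders). By continuity, $|q|\ge c>0$ near some set $\Sigma_0\subset\Sigma$, which is a point if $d=2$ and a segment if $d=3$. Polar coordinates around $\Sigma_0$ give $\|q/(\rho+h)\|^2\gtrsim|\log h|$. This settles the case $k=0$.

For $k\ge1$, note that $\pi_kq\to q$ uniformly. For small $h$, summing the squares of (4.5) thus yields
$$
\sum_{T:\,\overline T\cap\Sigma_0\ne\emptyset}h_T^d\lesssim\theta^2.\tag{4.7}
$$
The left-hand side is at least a multiple of $h^2$. Hence $h\lesssim\mathcal D+o(h)$. $\square$

### 4.4. Other test inner products

One might hope to remove the multiplier by choosing a better test norm. We call an inner product $(\cdot,\cdot)_*$ on $V_h$ *local* if functions $(v,\tau,0)$ supported in different elements are orthogonal. It may depend on the mesh in any way. We denote its trial-to-test operator by $\Theta_*$.

**Theorem 4.8** (obstruction for local inner products). *There is $h_0>0$, depending only on $\Omega$, with the following property. If $h\le h_0$ and $(\cdot,\cdot)_*$ is local, then some continuous piecewise affine $q$ with zero mean satisfies $\mathsf v_q=(0,qI,0)\notin\Theta_*(Y_h)$.*

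For $f=0$, $0\in U_{ad}$, and $y_d=-\nabla q$, the optimal solution is $(\bar u,\bar{\mathsf y},\bar{\mathsf p})=(0,0,\mathsf v_q)$. It lies in the discrete spaces, but it is not reproduced, because the discrete adjoint state belongs to $\Theta_*(Y_h)$. Thus $\mathcal E$ cannot be bounded by the best approximation errors of these three variables.

*Proof.* The hat functions $\phi_x$ of all vertices sum to one. Hence $(\mathsf v_{\phi_x},\mathsf v_1)_*>0$ for some vertex $x$. Choose a vertex $x'$ with $|x-x'|\ge\frac12\operatorname{diam}\Omega$, and choose $c$ so that $q:=\phi_x-c\phi_{x'}$ has zero mean. Suppose that $\mathsf v_q=\Theta_*\mathsf w$ with $\mathsf w\in Y_h$.

Locally, $\Omega$ is a bi-Lipschitz image of a ball or a half-ball. Paths in $\Omega$ can therefore be diverted around the two small patches that support $q$. More precisely, there are $L\ge1$ and $h_0$, depending only on $\Omega$, such that the closed balls $B,B'$ of radius $Lh$ around $x,x'$ have these properties:

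- they are disjoint, and their union contains no facet;
- the set $\Omega\setminus(B\cup B')$ lies in a single component $\Omega_0$ of $\Omega\setminus\operatorname{supp}q$.

By locality, $b(\mathsf w,\mathsf v)=0$ for all $\mathsf v=(v,\tau,0)\in V_h$ supported in an element $T\subset\Omega_0$. The Fortin operator extends this to all such $\mathsf v\in V$. It follows that $\hat w=w$ on $\partial T$ for these elements, and that
$$
\operatorname{dev}\sigma+\delta I=\epsilon(w),\qquad\operatorname{div}\sigma=0
$$
in the sense of distributions on $\Omega_0$.

These equations imply that $\operatorname{div}w=d\delta$ and that $w$ is biharmonic, hence analytic. Being piecewise polynomial, $w$ equals one polynomial $W$ on $\Omega_0$. This polynomial vanishes on an open part of every facet, and therefore on all of $\partial\Omega$.

Let $D$ be the union of the elements in $B$ that do not lie in $\Omega_0$, and let $\chi_D$ be its indicator function. Every side of $\partial D$ lies on $\partial\Omega$ or belongs to an element of $\Omega_0$. Thus $\hat w=W$ on $\partial D$. Locality and the divergence theorem give the contradiction
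$$
0<(\mathsf v_{\phi_x},\mathsf v_1)_*=(\mathsf v_q,\mathsf v_{\chi_D})_*=b(\mathsf w,\mathsf v_{\chi_D})=d\delta|D|-\int_{\partial D}W\cdot\mathbf n=0.\qquad\square
$$

## 5. Examples

Throughout this section we consider the standard scheme.

### 5.1. Convex polygons

Let $\Omega\subset\mathbb R^2$ be convex. We use the following result of Kellogg and Osborn [21]. Suppose that $z\in H_0^1(\Omega)^2$ and $\varpi\in L^2(\Omega)$ satisfy $-\Delta z+\nabla\varpi=\varphi$, $\operatorname{div}z=r$, and $(\varpi,1)=0$. Then
$$
\|z\|_{H^2(\Omega)}+\|\varpi\|_{H^1(\Omega)}\lesssim\|\varphi\|+\|r\|_{H^1(\Omega)}+\|r/\rho\|\tag{5.1}
$$
whenever the right-hand side is finite.

**Theorem 5.1** (exact orders). *Let $\Omega$ be a convex polygon, let $y_d\in H^1(\Omega)^2$, and let the meshes be quasi-uniform.*

(a) *If $k=0$, then $\mathcal E+h\simeq h+h\|q/(\rho+h)\|$. Thus $\mathcal E=\mathcal O(h)$ if and only if $q/\rho\in L^2(\Omega)$.*

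(b) *Let $q$ be Hölder continuous and nonzero at some corner. For sufficiently small $h$, we have $\mathcal E\simeq h|\log h|^{1/2}$ if $k=0$, and $\mathcal E\simeq h$ if $k\ge1$.*

*Proof.* By (5.1), $\bar\sigma$ and $\mathbf p$ belong to $H^1$. Theorem 4.7 gives the lower bounds, and Theorem 4.2 gives $\mathcal E\lesssim h+\|\pi^\perp\mu\|$. In two dimensions, (3.2) reads
$$
-\Delta e+\nabla\varpi=2p,\qquad\operatorname{div}e=-2q,\qquad\mu=\operatorname{dev}\epsilon(e)-\tfrac12\varpi I.
$$

*Step 1.* ($k=0$). Put $\ell:=\|q/(\rho+h)\|$. Fix $\psi\in C_c^\infty(\Omega)$ with integral one. Let
$$
q_1:=\frac{\rho}{\rho+h}\,q-c\psi,
$$
with $c$ chosen so that $(q_1,1)=0$. Since $(q,1)=0$, we have $|c|\lesssim h\ell$. Consequently,
$$
\|q-q_1\|\lesssim h\ell,\qquad\|q_1\|_{H^1(\Omega)}+\|q_1/\rho\|\lesssim1+\ell.
$$
Split $\mu=\mu_1+\mu_2$ according to the data $(p,q_1)$ and $(0,q-q_1)$. Then $\|\mu_1\|_{H^1(\Omega)}\lesssim1+\ell$ by (5.1), and $\|\mu_2\|\lesssim h\ell$. Hence $\|\pi^\perp\mu\|\lesssim h(1+\ell)$, which proves (a). For bounded $q$ we have $\ell^2\lesssim|\log h|$, which proves (b) for $k=0$.

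*Step 2.* ($k\ge1$). At a corner of angle $\omega$, use polar coordinates $(\rho,\vartheta)$ with $|\vartheta|<\omega/2$. Put $c_\omega:=(2\sin\omega-2\omega\cos\omega)^{-1}$, which is finite for $0<\omega<\pi$. With $\operatorname{curl}:=(\partial_2,-\partial_1)$, define
$$
E:=x+c_\omega\operatorname{curl}\big(\rho^2(\omega\sin2\vartheta-2\vartheta\sin\omega)\big),\qquad Q:=-8c_\omega\sin\omega\,\log\rho.
$$
The stream function belongs to the classical family of corner flows in [24]. Direct calculation shows that $-\Delta E+\nabla Q=0$, that $\operatorname{div}E=2$, and that $E=0$ for $\vartheta=\pm\omega/2$.

For each corner $x_j$, add $q(x_j)\chi_j(E_j,Q_j)$ to $(e,\varpi)$, where $\chi_j$ is a smooth cutoff equal to one near $x_j$. The new pair has a load in $L^2$ and a divergence in $H^1$. Near $x_j$, this divergence equals $-2(q-q(x_j))$. By Hölder continuity and (5.1), the new pair lies in $H^2\times H^1$.

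Hence $\mu$ is an $H^1$ field plus cut-off terms of the form $M(\vartheta)+c\log\rho\,I$, with $M$ smooth. On the elements within distance $h$ of the corner, subtracting $c\log h\,I$ from such a term leaves an $L^2$-norm of order $h$. On the other elements, the error of affine approximation is at most a multiple of
$$
h^2\Big(\int_h^\infty\rho^{-3}\,d\rho\Big)^{1/2}\lesssim h.
$$
Therefore $\|\pi^\perp\mu\|\lesssim h$. $\square$

### 5.2. Constant desired state

For the rest of the paper, let $f=0$ and $\mathtt a_i<0<\mathtt b_i$. Let $y_d=-\nabla q$ for a smooth $q$ with zero mean. Then
$$
\bar u=0,\qquad\bar{\mathsf y}=0,\qquad g=\nabla q,\qquad\bar{\mathsf p}=\mathsf v_q.
$$
Put $\eta=(v,\tau,\beta):=\bar{\mathsf p}-P_hg$. The definitions give
$$
b(\cdot,\eta)=0\text{ on }Y_h,\qquad P_hg\perp N_h,\qquad\|\eta\|_V\ge\mathcal D,\qquad p_h=K_h^*K_h\bar u_h-v.\tag{5.2}
$$

**Corollary 5.2** (constant desired state). *Let $y_d$ be a nonzero constant. The optimal solution belongs to the discrete spaces, and the lower bounds of Theorem 4.7 hold on every $\Omega$. If $d=3$ and $k\ge1$, then also*
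$$
\|\bar{\mathsf p}-\bar{\mathsf p}_h\|_V\gtrsim(\#\mathscr T)^{-1}
$$
*on every shape-regular mesh. For $k\ge3$, no such meshes attain the order $(\#\mathscr T)^{-(k+1)/3}$.*

*Proof.* The function $q$ is affine and nonzero. It does not vanish identically on $\Sigma$, since the convex hull of $\Sigma$ contains $\Omega$. For $k\ge1$ we have $\pi_kq=q$. Hence (4.7) holds on every mesh, and Lemma 4.5 gives $\theta=\|\pi^\perp\mu\|\lesssim\mathcal D$. For $d=3$, the elements in (4.7) cover the segment $\Sigma_0$. Hölder's inequality yields
$$
|\Sigma_0|\le\sum h_T\le\Big(\sum h_T^3\Big)^{1/3}(\#\mathscr T)^{2/3}\lesssim(\mathcal D\,\#\mathscr T)^{2/3}.\qquad\square
$$

This error also reaches the control. We call the meshes *Scott–Vogelius stable* if every $r\in\mathcal P^k$ with zero mean is the divergence of some $z_h\in\mathcal P^{k+1}_{\rm grad}$ with $\|z_h\|_{H^1}\lesssim\|r\|$. Barycentric refinements have this property for $k\ge d-1$ [18].

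Let $\tilde u:=\Pi_{[\mathtt a,\mathtt b]}(-p_h/\alpha)$ be the auxiliary control of [14]. For the variational discretization, $\tilde u=\bar u_h$.

**Theorem 5.3** (spurious control). *Let $y_d$ be a nonzero constant and $k\ge1$. Let the meshes be quasi-uniform and Scott–Vogelius stable. Then $\|\bar u-\tilde u\|\gtrsim h^2$ for sufficiently small $h$. On convex polygons, $\|\bar u-\tilde u\|\simeq h^2$.*

*Proof.* *Step 1.* (lower bound for $v$). We have $\theta=\|\pi^\perp\mu\|\lesssim\|\eta\|_V$ and $h\lesssim\|\eta\|_V$. Since $\eta\in N_h$ and $\lambda_0\in Y_h$, (5.2) gives
$$
\|\eta\|_V^2=(\bar{\mathsf p},\eta)_1=b([e,\mu]-\mathsf w_h,\eta)\qquad\forall\mathsf w_h\in Y_h.
$$
Lemma 2.1(iii) and the mesh assumption provide $e_h\in\mathcal P^{k+1}_{\rm grad}$ and $\hat\mu_h\in\mathcal P^k(\partial\mathscr T)$ with
$$
\operatorname{div}e_h=-dq,\qquad\|e-e_h\|_{H^1}+\|\operatorname{tr}\mu-\hat\mu_h\|_{-1/2}\lesssim\theta.
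$$
Put $\mu_h:=\operatorname{dev}\epsilon(e_h)+d^{-1}(\pi_k\operatorname{Tr}\mu)I$. Then $\|\mu-\mu_h\|\lesssim\theta$ and $\operatorname{dev}\mu_h-\epsilon(e_h)=qI$. The choice $\mathsf w_h:=(\pi_ke_h,\mu_h,\operatorname{tr}e_h,\hat\mu_h,0)$ gives
$$
\|\eta\|_V^2=(\pi^\perp e_h,\operatorname{div}\tau)+(\mu-\mu_h,\nabla v)-\langle\operatorname{tr}\mu-\hat\mu_h,v\rangle.
$$
Hence $\|\eta\|_V\lesssim\|\pi^\perp e_h\|+\|v\|_{H^1(\mathscr T)}$. By (2.1),
$$
\|\pi^\perp e_h\|\lesssim\|\pi^\perp e\|+h\theta=o(\|\eta\|_V).
$$
Thus $\|v\|_{H^1(\mathscr T)}\gtrsim h$, and an inverse inequality gives $\|v\|\gtrsim h^2$.

*Step 2.* (passage to the control). Taking $u_h=0$ in (4.3) and using (5.2), we find $\alpha\|\bar u_h\|\le\min\{\|p_h\|,\|v\|\}$. It follows that $\|p_h\|\simeq\|v\|$. If the truncation is nowhere active, then $\|\tilde u\|=\|p_h\|/\alpha\gtrsim h^2$.

Otherwise, some component of $p_h/\alpha$ exceeds $c_0:=\min_i\{|\mathtt a_i|,\mathtt b_i\}$ in modulus at some point. By an inverse inequality, it exceeds $c_0/2$ on a set of measure $\gtrsim h^d$. Then $\|\tilde u\|\gtrsim h^{d/2}\gtrsim h^2$.

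*Step 3.* (upper bound). On a convex polygon, (4.4) and the proof of Theorem 5.1 give $\|\eta\|_V\lesssim h$. By (5.2), (3.1), and (5.1),
$$
\|v\|^2=b(Sv,\eta)\lesssim\operatorname{dist}_Y(Sv,Y_h)\|\eta\|_V\lesssim h^2\|v\|.
$$
Finally, $\|\tilde u\|\le\|p_h\|/\alpha\lesssim\|v\|$. $\square$

### 5.3. Non-convex domain

Let $\Omega$ be a simply connected polygon with exactly one re-entrant corner, of angle $\omega$. Let $\kappa\in(\frac12,1)$ be the smallest positive root of $\sin(\kappa\omega)+\kappa\sin\omega=0$. For the L-shaped domain, $\kappa\approx0.5445$.

We use the classical corner expansion [8, 17]. For $\varphi\in L^2(\Omega)^2$, the stress of $S\varphi$ has the form
$$
c(\varphi)\rho^{\kappa-1}M(\vartheta)+\sigma_{\rm reg}\tag{5.3}
$$
near the corner. Here $\sigma_{\rm reg}\in H^s$ for some $s\in(\kappa,1)$, the function $M\neq0$ is analytic, and $c$ is a nonzero bounded linear functional on $L^2(\Omega)^2$.

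**Theorem 5.4** (pollution of the discrete control). *On such a polygon there is $q\in C_c^\infty(\Omega)$ with zero mean such that $y_d=-\nabla q$ gives*
$$
\|\bar u-\bar u_h\|\gtrsim h^{2\kappa}
$$
*for every $k\ge0$, both choices of $U_{ad,h}$, and all sufficiently fine quasi-uniform meshes.*

*Proof.* *Step 1.* (choice of $q$). We claim that $c(\Delta e_0)\ne0$ for some $e_0\in C_c^\infty(\Omega)^2$. The functional $c$ vanishes whenever the stress is in $H^1$. In particular it vanishes on gradients, so $c=(\cdot,\operatorname{curl}\Psi)$ with $0\ne\Psi\in H_0^1(\Omega)$.

If the claim failed, $\Delta\Psi$ would be constant, and $\Psi$ would be smooth up to the boundary away from the corners. Take a smooth $\psi\in H_0^2(\Omega)$ that vanishes near the corners. The load $\Delta\operatorname{curl}\psi$ has a smooth solution, so
$$
0=c(\Delta\operatorname{curl}\psi)=(\nabla\Delta\psi,\nabla\Psi)=\int_{\partial\Omega}\Delta\psi\,\partial_{\mathbf n}\Psi.
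$$
Thus $\partial_{\mathbf n}\Psi=0$ away from the corners. Hopf's lemma then forces $\Psi=0$, a contradiction.

Fix such an $e_0$, and put $q:=-\frac12\operatorname{div}e_0$ and $\varphi:=\frac12\Delta e_0$. By (3.1) and (3.2),
$$
[e,\mu]=S\varphi+[e_0,\operatorname{dev}\epsilon(e_0)].\tag{5.4}
$$

*Step 2.* (adjoint error). Let $T$ be an element at the corner. The singular function in (5.3) is not a polynomial on $T$. By scaling and compactness of the set of element shapes, its distance from the polynomials of degree $k$ in $L^2(T)$ is $\gtrsim h^\kappa$. The regular part contributes $\mathcal O(h^s)$. Therefore $\|\pi^\perp\mu\|\gtrsim h^\kappa$, and Lemma 4.5 gives $\|\eta\|_V\gtrsim h^\kappa$.

*Step 3.* (control error). Let $\mathsf p_I:=\mathsf v_{\pi_2q}\in V_h$. The function $\mathsf p_I+\Pi(\bar{\mathsf p}-\mathsf p_I)-P_hg$ belongs to $N_h$ and differs from $\eta$ by $\mathcal O(h^2)$ in $V$. By (5.2), $(P_hg,\eta)_1=\mathcal O(h^2)$.

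By (5.4), $\bar\lambda-S\varphi$ lies within $\mathcal O(h)$ of $Y_h$. Consequently,
$$
\begin{aligned}
(\pi_0\varphi,v)&=b(S\varphi,\eta)+\mathcal O(h\|\eta\|_V)=(\bar{\mathsf p},\eta)_1+\mathcal O(h\|\eta\|_V)\\
&=\|\eta\|_V^2+\mathcal O(h\|\eta\|_V+h^2)\gtrsim h^{2\kappa}.
\end{aligned}
$$
For a small fixed $s_0>0$, the control $s_0\pi_0\varphi$ is admissible. Insert it in (4.3), and use (5.2) and $\|v\|\lesssim1$. This gives $s_0(\pi_0\varphi,v)\lesssim\|\bar u_h\|$, which completes the proof. $\square$

**Remark 5.5** (comparison and scope). In all examples of sections 5.2 and 5.3, the reconstructed scheme with $t=0$ returns $\bar u_h=0$ on every mesh, by Theorem 4.3. For the standard scheme, we have proved matching upper bounds only on convex polygons. When the control is piecewise polynomial, Theorem 5.3 concerns $\tilde u$ and not $\bar u_h$. We make no claim of uniformity in $\alpha$.
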